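\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,graphicx,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\Adj}{\operatorname{Adj}}
\newcommand{\Ins}{\textsc{Ins}}
\newcommand{\Between}{\textsc{Between}}

\title{\bf Eliciting Single Crossing Profiles:\\ Exact Leading Terms for Many and for Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many pairwise comparisons are needed to learn a single crossing profile of $n$ voters over $m$ candidates? Dey and Misra studied this question under random and sequential access to the voters, with the single crossing order known or unknown. Their bounds, and later ones, match only up to constant factors and only for suitable ranges of $n$.

We determine the leading terms. Let $n\ge m$. If the order is known, the query complexity is $\binom m2\log_2(n/m)\pm O(m^2)$ under random access. Under sequential access it is $(m-1)n+\Theta(m^2)$ for large $m$, even if the voters arrive in an arbitrary order. If the order is unknown, the complexity lies between $(m+\log_2(m-1)-3)n$ and $(m+\log_2m+7)n+O(m^2)$ under either kind of access, improving the bound $O(mn+m^3\log m)$. For $2\le n\le m$, the complexity is $\frac12mn\log_2(m/n)+m\log_2m\pm O(mn)$ in every setting. Our algorithms are deterministic and run in polynomial time. Our lower bounds also hold for randomized algorithms that never err.
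\end{abstract}

\section{Introduction}

Before the preferences of a group of agents can be aggregated, someone has to collect them. With many candidates, an agent may find it hard to write down a full ranking, but can usually say which of two candidates she prefers. Each such question takes effort, so we would like to ask as few as possible.

For arbitrary preferences, the task amounts to sorting $m$ candidates once for each of $n$ voters, and takes about $mn\log m$ queries. Structured preferences can be cheaper. One of the standard structures is the \emph{single crossing} property, which comes from the theory of income taxation \cite{Mir71,Rob77}. It says that the voters can be lined up so that, as we move along the line, each pair of candidates changes its order at most once.

Dey and Misra \cite{DM16} showed that a large single crossing electorate can be elicited with $O(m)$ queries per voter, and that this order of growth is optimal unless we both know the line and have random access to the voters. Their bounds do not tell how many queries a voter really has to answer, or whether knowing the line helps under sequential access. We answer these questions. Table~\ref{tab} compares the bounds.

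\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|c|c|}\hline
Ordering & Access model & Upper bound in \cite{DM16} & Our upper bound & Our lower bound & Theorems\\\hline\hline
Known & Random & $O(m^2\log n)$ & $\binom m2\log\frac nm+O(m^2)$ & $\binom m2(\log\frac nm-1)$ & \ref{thm:kr-ub}, \ref{thm:kr-lb}\\\hline
Known & Sequential, single crossing order & $O(mn+m^2)$ & $(m-1)n+O(m^2)$ & $(m-1)n+\Omega(m^2)$ & \ref{thm:ks-ub}, \ref{thm:ks-lb}\\\hline
Known & Sequential, any order & $O(mn+m^2\log n)$ & $(m-1)n+O(m^2)$ & $(m-1)n+\Omega(m^2)$ & \ref{thm:ks-ub}, \ref{thm:ks-lb}\\\hline
Unknown & Sequential or random & $O(mn+m^3\log m)$ & $(m+\log m+7)n+O(m^2)$ & $(m+\log(m-1)-3)n$ & \ref{thm:u-ub}, \ref{thm:u-lb}\\\hline\hline
\multicolumn{3}{|c|}{Every setting, for $2\le n\le m$} & \multicolumn{2}{c|}{$\frac12mn\log\frac mn+m\log m\pm O(mn)$} & \ref{thm:few-ub}, \ref{thm:few-lb}\\\hline
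\end{tabular}}
\caption{Query complexity of eliciting a single crossing profile. The first four rows are for $n\ge m$, and the terms $\Omega(m^2)$ are for sufficiently large $m$.}\label{tab}
\end{table}

\subsection{Related Work}

Conitzer \cite{Con09} showed that single peaked preferences can be elicited with linearly many comparisons per voter once the axis or one vote is known. The survey \cite{ELP22} covers restricted domains in general.

The closest work is \cite{DM16}. Besides the upper bounds in Table~\ref{tab}, it proves a lower bound of $\Omega(m\log m+m\log n)$ for a known order with random access, and of $\Omega(m\log m+mn)$ for the other settings. Dey \cite{Dey16} gave an algorithm with $O(mn+\min\{m^2,n\}\,m\log m)$ queries for the wider class of weakly single crossing profiles on trees. A revised version of that paper also proves an $\Omega(m^2\log n)$ lower bound for single crossing profiles under random access. Such a bound requires $n$ to be large compared with $m$.

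Fredman's method of weighted insertion \cite{Fre76} identifies one out of $N$ possible profiles with $\log N+2mn$ queries, if computation is free. It does not by itself give our results. With many voters, the overhead $2mn$ exceeds the number of queries we aim for. With few voters the overhead is harmless, but the method has to count the profiles consistent with the answers so far, and so gives no polynomial time guarantee.

We use several known ideas. Insertion sort starting from an earlier vote, and hiding a swap of two adjacent candidates from the algorithm, both come from \cite{DM16}. Our hard instances are built from the odd--even transposition network \cite{Knu98} and from Elekes's grid example for point--line incidences \cite{Ele02}. Our algorithm for few voters is inspired by the spanning trees with low crossing number of Chazelle and Welzl \cite{CW89}. For three voters, the leading term we obtain agrees with the count of comparable pairs in the weak Bruhat order by Boretsky et al.\ \cite{BCH26}.

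\subsection{Contributions}

For sequential access with a known order, we show that the cost per voter tends to exactly $m-1$, and that the remaining cost is $\Theta(m^2)$ for $n\ge m$ and large $m$. When the voters arrive in single crossing order, the upper bound can be read from the analysis in \cite{DM16}. What is new is that it holds for every arrival order, and that both of its terms are necessary.

For an unknown order, we reduce the additive term from $O(m^3\log m)$ to $O(m^2)$, and show that a large electorate costs $m+\log m\pm O(1)$ queries per voter. Under sequential access, the price of not knowing the order is therefore $\log m\pm O(1)$ queries per voter. For a known order with random access, we determine the complexity up to an additive $O(m^2)$.

For $2\le n\le m$, we give one polynomial time algorithm that is within $O(mn)$ queries of optimal in every setting. Altogether, our algorithms are optimal up to a factor $1+o(1)$ whenever $m\to\infty$, $n\ge2$, and $n/m$ tends to $0$ or to $\infty$. For $n=\Theta(m)$ we do not determine the leading constant.

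\section{Preliminaries}

We write $[\ell]=\{1,\dots,\ell\}$. Logarithms are to base $2$, and hidden constants are absolute. There are $n$ voters, and the set of candidates is $[m]$ with $m\ge2$. A \emph{vote} is a linear order of the candidates, and a \emph{profile} assigns a vote to every voter.

Let $\Delta(u,v)$ be the set of pairs of candidates that the votes $u$ and $v$ order differently, and let $\kappa(u,v)=|\Delta(u,v)|$. Let $\Adj(u)$ be the set of the $m-1$ pairs that have consecutive ranks in $u$. If $v\ne u$, then $\Delta(u,v)$ contains a pair from $\Adj(u)$.

\paragraph*{Single Crossing Domain}
A profile is \emph{single crossing} with respect to an ordering of the voters if every pair of candidates changes its order at most once along that ordering. If votes $u,v,w$ occur in this order, then $\Delta(u,w)$ is the disjoint union of $\Delta(u,v)$ and $\Delta(v,w)$. This gives the following picture.

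\begin{observation}\label{obs:line}
The votes of a single crossing profile can be placed on the real line, in single crossing order and within an interval of length $\binom m2$, so that the distance between $u$ and $v$ is $\kappa(u,v)$. In particular, there are at most $\binom m2+1\le m^2$ distinct votes.
\end{observation}

The distances determine the placement up to translation and reflection, so it can be computed from the votes in polynomial time. The words \emph{left}, \emph{right} and \emph{between} refer to this line.

\paragraph*{Problem Formulation}
A \emph{query} asks one voter to compare two candidates. An elicitation algorithm knows $m$ and $n$, is promised that the profile is single crossing, and must output the profile. Its query complexity is its worst case number of queries. A repeated query is answered from memory and counted once.

Our lower bounds hold for the worst case expected number of queries of a randomized algorithm that never errs. Such an algorithm is a distribution over correct deterministic algorithms, so it suffices to bound the average cost of a deterministic algorithm on a random profile. A binary tree with $N$ leaves has average leaf depth at least $\log N$. Hence a uniformly random choice among $N$ profiles forces at least $\log N$ queries on average.

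\paragraph*{Model of Input}
We use the models of \cite{DM16}. Under \emph{random access}, any voter can be queried at any time. Under \emph{sequential access}, the voters arrive one at a time, and a voter cannot be queried once the next one has arrived. A single crossing order of the voters is either given to the algorithm or unknown. A sequential algorithm for an unknown order works in every setting, and a lower bound for random access with a known order holds in every setting.

\paragraph*{Weighted Search}
We need the following classical result.

\begin{lemma}[Gilbert and Moore \cite{GM59}]\label{lem:gm}
Given positive rational weights $p_1,\dots,p_r$ with sum at most $1$, an unknown $a\in[r]$ can be found in polynomial time with at most $\log(1/p_a)+2$ questions of the form ``is $a\le i$?''.
\end{lemma}

For a vote $v$, let $z_v(x)\in[x]$ be the rank of $x$ in the restriction of $v$ to $[x]$. A \emph{predictor} $p$ is a polynomial time rule that takes a candidate $x\ge2$ and a linear order of $[x-1]$, and gives the positions in $[x]$ positive rational weights with sum at most $1$. Let $p(v)$ be the product, over $x\ge2$, of the weight of $z_v(x)$ given the restriction of $v$ to $[x-1]$. The next lemma is Fredman's argument \cite{Fre76} applied to a mixture of predictors.

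\begin{lemma}\label{lem:pred}
Given predictors $p_1,\dots,p_N$, a vote $v$ can be elicited with at most $\min_i\log(1/p_i(v))+\log N+2m$ queries, in time polynomial in $N$ and $m$.
\end{lemma}

\begin{proof}
Rescale the weights at each step to have sum $1$, which can only increase $p_i(v)$. Each $p_i$ is now a distribution on votes. Let $p$ be their average. The probability under $p$ of a given restriction to $[x]$ is an average of $N$ explicit products. So we can compute the conditional distribution of $z_v(x)$ given the restriction to $[x-1]$.

Insert the candidates $x=2,\dots,m$ in turn, using Lemma~\ref{lem:gm} with this distribution. Each question is one comparison of $x$ with a candidate already inserted. The conditional probabilities multiply to $p(v)$, which is at least $p_i(v)/N$ for every $i$.
\end{proof}

As a first application we obtain a version of a standard bound from adaptive sorting \cite{Man85}.

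\begin{lemma}\label{lem:near}
Given a nonempty set $U$ of at most $m^2$ votes, a vote $v$ can be elicited in polynomial time with $O(m\log(2+k/m))$ queries, where $k=\min_{u\in U}\kappa(u,v)$.
\end{lemma}

\begin{proof}
For $u\in U$, let $p_u$ give position $z$ the weight $\frac13(1+|z-z_u(x)|)^{-2}$. These weights sum to less than $1$. The difference $|z_v(x)-z_u(x)|$ is at most the number of $y<x$ with $\{x,y\}\in\Delta(u,v)$, so these differences sum to at most $\kappa(u,v)$. By concavity,
$\log(1/p_u(v))\le m\log3+2m\log(1+\kappa(u,v)/m)$. Now apply Lemma~\ref{lem:pred}.
\end{proof}

\section{Results}

We treat a known order first and an unknown order second, aiming in both cases at large electorates. We then turn to $n\le m$, where all settings have the same leading term.

\subsection{Results: Known Single Crossing Order}

Under random access, the algorithm of \cite{DM16} runs one binary search for each pair of candidates. We shorten all of these searches at once by first eliciting $m$ evenly spaced voters.

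\begin{theorem}\label{thm:kr-ub}
Let $n\ge m$. With a known order and random access, there is a polynomial time elicitation algorithm with query complexity $\binom m2\log(n/m)+O(m^2)$.
\end{theorem}

\begin{proof}
Number the voters in single crossing order. Select $m$ of them, including the first and the last, so that consecutive selected indices differ by at most $\lceil (n-1)/(m-1)\rceil\le3n/m$. Elicit their votes with $O(m^2)$ queries, using the sequential algorithm of \cite{DM16} or Theorem~\ref{thm:ks-ub} below. A pair on which the first and last voters agree never changes its order. Every other pair changes between two known consecutive selected voters, and a binary search locates the change with at most $\lceil\log(3n/m)\rceil$ queries.
\end{proof}

For the lower bound we use the odd--even transposition network. Let $w_0$ be any vote. For $i\in[m]$, obtain $w_i$ from $w_{i-1}$ by \emph{round $i$}, which swaps the candidates of ranks $k$ and $k+1$ for every $k\in[m-1]$ with $k\equiv i\pmod2$. The following property is well known.

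\begin{lemma}\label{lem:brick}
Every pair of candidates is swapped in exactly one of the $m$ rounds.
\end{lemma}

\begin{proof}
A candidate that starts at an odd rank $k$ moves towards rank $m$ for $m-k$ rounds, rests for one round, and moves back for $k-1$ rounds. A candidate that starts at an even rank $k$ moves towards rank $1$ for $k-1$ rounds, rests for one round, and moves back for $m-k$ rounds. Both end at rank $m+1-k$. So $w_m$ is the reverse of $w_0$, and every pair is swapped at least once. The total number of swaps is $\lceil m/2\rceil\lfloor m/2\rfloor+\lfloor m/2\rfloor\lfloor(m-1)/2\rfloor=\binom m2$.
\end{proof}

\begin{theorem}\label{thm:kr-lb}
Let $n\ge m$. With a known order and random access, every elicitation algorithm has query complexity at least $\binom m2(\log(n/m)-1)$.
\end{theorem}

\begin{proof}
We may assume $n>m$. Then $q=\lfloor(n-1)/m\rfloor$ is at least $n/(2m)$. Give the first voter the vote $w_0$. Of the $n-1$ steps from one voter to the next, reserve steps $(i-1)q+1,\dots,iq$ for round $i$. The swaps of a round are disjoint, so each of them can independently be performed at any of these $q$ steps. By Lemma~\ref{lem:brick}, this gives $q^{\binom m2}$ distinct profiles that are single crossing in the given order.
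\end{proof}

We move on to sequential access. Let $v$ be the vote being elicited. For a known vote $u$, the procedure $\Ins(u)$ is insertion sort as used in \cite{DM16}. It takes the candidates in the order of $u$, appends each to the end of a list, and moves it forward until it meets a candidate that $v$ prefers to it or reaches the front.

\begin{lemma}\label{lem:ins}
$\Ins(u)$ compares at most $3\kappa(u,v)$ pairs outside $\Adj(u)$.
\end{lemma}

\begin{proof}
Exactly $\kappa(u,v)$ comparisons cause a move. Any other comparison ends an insertion. If neither this insertion nor the preceding one made a move, then the pair compared belongs to $\Adj(u)$. At most $\kappa(u,v)$ insertions make a move, so there are at most $2\kappa(u,v)$ exceptions.
\end{proof}

Suppose $v$ lies between two known votes $u$ and $w$. We would like to run insertion sort from the nearer one, but we do not know which that is, and running both at equal speed could double the cost. Algorithm~\ref{alg:between} always follows the vote that has predicted more of the answers.

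\begin{algorithm}[ht]
\caption{$\Between(u,w)$, for a vote $v$ that lies between $u$ and $w$}\label{alg:between}
\begin{algorithmic}[1]
\State Start $\Ins(u)$ and $\Ins(w)$. In both, answer pairs outside $\Delta(u,w)$ according to $u$, and answer pairs already asked by this procedure from memory.
\State $\alpha\gets0$, $\beta\gets0$
\While{both copies are waiting for an answer}
 \State Ask the pair needed by $\Ins(u)$ if $\alpha\ge\beta$, and the pair needed by $\Ins(w)$ otherwise.
 \State Add $1$ to $\alpha$ if the answer agrees with $u$, and to $\beta$ if it agrees with $w$.
\EndWhile
\State \textbf{return} the output of a copy that has finished
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:between}
$\Between(u,w)$ returns $v$ and asks only pairs in $\Delta(u,w)$. For $z\in\{u,w\}$ and $k=\kappa(z,v)$, it asks at most $5k+1$ pairs outside $\Adj(z)$, and at most $m-1+6k$ pairs in total.
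\end{lemma}

\begin{proof}
Since $\Delta(u,v)\subseteq\Delta(u,w)$, both copies receive correct answers. Every pair asked lies in $\Delta(u,w)$, and so increases exactly one counter.

Let $\bar z$ be the other of the two votes. The counter of $\bar z$ counts distinct pairs in $\Delta(z,v)$, so it never exceeds $k$. The copy $\Ins(\bar z)$ is served only when the counter of $z$ is at most the counter of $\bar z$, and hence at most $k$. Thus at most $k+1$ of its queries increase the counter of $z$, and at most $k$ increase the counter of $\bar z$. Together with Lemma~\ref{lem:ins} for $\Ins(z)$, this gives at most $5k+1$ pairs outside $\Adj(z)$. The bound on the total follows if $k\ge1$.

Let $k=0$. If $v=u$, only $\Ins(u)$ is served, and it asks only pairs in $\Adj(u)$. If $v=w\ne u$, then $\Ins(u)$ is served at most once, at the start, and $\Ins(w)$ asks only pairs in $\Adj(w)\cap\Delta(u,w)$. The total is at most $m-1$ unless $\Adj(w)\subseteq\Delta(u,w)$. In that case $u$ is the reverse of $w$. The first pair asked then lies in $\Adj(u)=\Adj(w)$, and the total is again at most $m-1$.
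\end{proof}

It remains to pay for the terms proportional to $k$. Number the voters by arrival, and let $v_1,\dots,v_n$ be their votes. For $t\ge2$ put $k_t=\min_{s<t}\kappa(v_s,v_t)$. When voter $t$ arrives, the distinct earlier votes divide the line into closed intervals, which we call \emph{gaps}. This includes the two unbounded \emph{outer} gaps. A gap is \emph{short} if its length is less than $m/4$, and \emph{long} otherwise.

\begin{lemma}\label{lem:amort}
Suppose a polynomial time procedure elicits each $v_t$ with $t\ge2$, given the earlier votes, using at most $c+8k_t$ queries if $v_t$ lies in a long gap and at most $c$ queries otherwise. Then the profile can be elicited sequentially in polynomial time with $cn+O(m^2)$ queries.
\end{lemma}

\begin{proof}
Elicit $v_1$ by merge sort. For each later voter, run the procedure. If it is about to exceed $c+8m$ queries, which implies $k_t>m$, abandon it and apply Lemma~\ref{lem:near} to the set of earlier votes. We bound the total number of queries in excess of $c$ per voter.

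A voter with $k_t\ge m/4$ has excess $O(m\log(2+k_t/m))$. The votes with $k_t\ge K$, together with $v_1$, are pairwise at distance at least $K$. By Observation~\ref{obs:line}, there are at most $\binom m2/K$ such voters $t$. So for each $i\ge0$, at most $2m/2^i$ voters have $2^im/4\le k_t<2^{i+1}m/4$. The total excess of these voters is $\sum_{i\ge0}(2m/2^i)\cdot O(m(i+1))=O(m^2)$.

A voter with $k_t<m/4$ has a positive excess only if $k_t>0$ and $v_t$ lies in a long gap. The excess is then at most $8k_t$. For such a voter, let $I_t$ be the segment from $v_t$ to a nearest earlier vote. It has length $k_t$ and is contained in a long gap when $t$ arrives. From then on it is a union of short gaps. Hence the segments $I_t$ have disjoint interiors, and their lengths sum to at most $\binom m2$.
\end{proof}

\begin{theorem}\label{thm:ks-ub}
Suppose a single crossing order is known and the voters arrive sequentially in an arbitrary order. For all $m$ and $n$, there is a polynomial time elicitation algorithm with query complexity $(m-1)n+O(m^2)$.
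\end{theorem}

\begin{proof}
When voter $t\ge2$ arrives, find the closest earlier voter on each side of $t$ in the known order. If there is only one, with vote $u$, then $v_t$ lies in an outer gap and $\kappa(u,v_t)=k_t$. We run $\Ins(u)$, which makes at most $m-1+3k_t$ queries.

Otherwise let $u$ and $w$ be the two votes, and run $\Between(u,w)$. If $u=w$, it asks nothing. If $u\ne w$, these votes are the ends of a gap containing $v_t$, and one of them is at distance $k_t$ from $v_t$. By Lemma~\ref{lem:between}, the cost is at most $m-1+6k_t$, and it is less than $m/4\le m-1$ if the gap is short. Apply Lemma~\ref{lem:amort} with $c=m-1$.
\end{proof}

To show that the term $O(m^2)$ is needed, we construct a small group of voters who are expensive to elicit. We represent the candidates by lines, many of which pass through common points. A voter located at such a point may order these candidates freely.

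\begin{lemma}\label{lem:grid}
Let $2\le r\le m$ and $d=\lfloor\sqrt{m/r}\rfloor$. At least $m!\,(d/6)^{mr}$ profiles of $r$ voters are single crossing with respect to the order $1,\dots,r$.
\end{lemma}

\begin{proof}
Fix a set of $m$ pairs in $\{0,\dots,d-1\}\times[\lceil m/d\rceil]$, and choose a bijection $x\mapsto(\alpha_x,\beta_x)$ from the candidates to this set. Voter $t$ ranks the candidates by increasing \emph{score} $\alpha_xt+\beta_x$, and breaks ties arbitrarily. The difference between the scores of two candidates is a nonzero affine function of $t$. So the profile is single crossing however the ties are broken.

The scores lie in $[V]$, where $V=(d-1)r+\lceil m/d\rceil\le dr+m/d\le2m/d$. Suppose a voter gives score $i$ to $m_i$ candidates. Since $m!/\prod_im_i!\le V^m$, the number of ways to break her ties is
\[
\prod_im_i!\ \ge\ \frac{m!}{V^m}\ \ge\ \Bigl(\frac d{2e}\Bigr)^m\ \ge\ \Bigl(\frac d6\Bigr)^m .
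\]
The multiset of scores of a voter does not depend on the bijection, so the rank of a candidate determines its score. The first two votes therefore determine every $(\alpha_x,\beta_x)$. Thus different choices of the bijection and of the tie-breaking give different profiles.
\end{proof}

\begin{theorem}\label{thm:ks-lb}
Suppose the voters arrive sequentially in a single crossing order. Every elicitation algorithm has query complexity at least $(m-1)n$. If $n\ge m\ge1152$, it has query complexity at least $(m-1)n+m\lfloor m/576\rfloor$.
\end{theorem}

\begin{proof}
Suppose the first $t$ voters all have the vote $u$. We claim that voter $t$ is asked every pair in $\Adj(u)$. Otherwise, let $u'$ be $u$ with an unasked adjacent pair swapped, and give all later voters the vote $u'$. The profile is single crossing in the order of arrival whether $v_t=u$ or $v_t=u'$, and the algorithm receives the same answers in both cases. This proves the claim, and with it the first bound.

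Now let $r=\lfloor m/576\rfloor\ge2$, so that $d\ge24$ in Lemma~\ref{lem:grid}. By symmetry among the candidates, at least $4^{mr}$ profiles of $r$ voters are single crossing in the order $1,\dots,r$ and begin with $u$. Give the first $n-r$ voters the vote $u$, and give the last $r$ voters a uniformly random profile of this kind. The first $n-r$ voters are asked at least $m-1$ queries each, and their answers reveal nothing about the random choice. So the last $r$ voters are asked at least $2mr$ queries on average. The total is at least $(m-1)(n-r)+2mr\ge(m-1)n+mr$.
\end{proof}

\subsection{Results: Unknown Single Crossing Order}

Without the order, we first have to find the gap that contains the new vote. An ordinary binary search among up to $\binom m2+1$ earlier votes takes about $2\log m$ queries. However, only $O(m)$ gaps are long, and a vote in a short gap is cheap in any case. A weighted search therefore adds only about $\log m$ queries where it matters. It narrows the choice to two neighbouring gaps. We decide between them using pairs that we would have to ask anyway if the new vote were close to their common end.

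\begin{theorem}\label{thm:u-ub}
Suppose no single crossing order is known and the voters arrive sequentially in an arbitrary order. For all $m$ and $n$, there is a polynomial time elicitation algorithm with query complexity $(m+\log m+7)n+O(m^2)$. The same bound holds under random access.
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:amort} with $c=m+\log m+7$. Write $v=v_t$ and $k=k_t$, and let $u_1,\dots,u_r$ be the distinct earlier votes from left to right. If $r=1$, we run $\Ins(u_1)$ at a cost of at most $m-1+3k$. So let $r\ge2$.

For $i\in[r-1]$, let gap $i$ be the gap between $u_i$ and $u_{i+1}$, and put $G_i=\Delta(u_i,u_{i+1})$. Gaps $0$ and $r$ are the outer gaps, and $G_0=G_r$ is the set of pairs on which all earlier votes agree. For each $a\in[r]$, the sets $G_{a-1}$ and $G_a$ are disjoint. If $v$ lies in gap $i$ and $u_a$ is an end of that gap, then $\Delta(u_a,v)\subseteq G_i$.

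\emph{Step 1: find two neighbouring gaps.} Choose a pair $e_i\in G_i$ for each $i\in[r-1]$. If $v$ orders $e_i$ as $u_{i+1}$ does, then $v$ is strictly to the right of $u_i$. Otherwise $v$ is strictly to the left of $u_{i+1}$. Hence the indices of the first kind form a prefix $1,\dots,a-1$ for some $a\in[r]$, and $v$ lies in gap $a-1$ or gap $a$. Asking $e_i$ tells us whether $a\le i$.

Call an index $i\in[r]$ \emph{exposed} if $u_i$ is an end of a long gap. At most $2(m-1)$ inner gaps are long, so fewer than $4m$ indices are exposed. Give these the weight $1/(8m)$, and give the others the weight $1/(2m^2)$. By Lemma~\ref{lem:gm}, we find $a$ with at most $\log m+5$ queries if $a$ is exposed, and at most $2\log m+3$ queries otherwise.

\emph{Step 2: choose one of the two gaps.} Ask pairs alternately from the lists $\Adj(u_a)\cap G_{a-1}$ and $\Adj(u_a)\cap G_a$. If an answer disagrees with $u_a$, stop, and let $b\in\{a-1,a\}$ be the gap whose list contains that pair. If a list is used up before any disagreement, possibly at the very start, stop, and let $b$ be the other gap.

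The vote $v$ lies in gap $b$. This is clear if $v=u_a$. Otherwise $v$ disagrees with $u_a$ on some pair from the list of its own gap, and on no pair from the other list.

\emph{Step 3: finish.} Run $\Ins(u_a)$ if gap $b$ is an outer gap, and $\Between(u_b,u_{b+1})$ otherwise.

We now count the queries. In Step 2, the numbers of pairs taken from the two lists differ by at most one. If gap $b$ is short, Steps 2 and 3 therefore ask at most $2|G_b|+1<m/2+1$ pairs. The total is less than $\max\{\log m+5,\,2\log m+3\}+m/2+1\le c$.

If gap $b$ is long, then $a$ is exposed. Let $z$ be an end of gap $b$ with $\kappa(z,v)=k$. If $z=u_a$, then Step 2 asks only pairs in $\Adj(z)$. By Lemmas~\ref{lem:ins} and~\ref{lem:between}, Steps 2 and 3 together ask at most $(m-1)+(5k+1)$ distinct pairs. If $z\ne u_a$, then every pair in $G_b$ on which $v$ agrees with $u_a$ belongs to $\Delta(z,v)$. So Step 2 takes at most $k+1$ pairs from the list of gap $b$, and at most $2k+3$ pairs in all. Step 3 asks at most $m-1+6k$ pairs. In both cases the total is at most $(\log m+5)+(m+2+8k)=c+8k$.
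\end{proof}

The term $O(m^2)$ cannot be replaced by $o(m^2)$ in a bound that holds for all $n$, since Lemma~\ref{lem:grid} forces $2mn$ queries when $n=\lfloor m/576\rfloor\ge2$. We show next that the term $n\log m$ is also necessary. The idea is to use $m-1$ votes, each of which can be confirmed only by asking all of its adjacent pairs. Any one pair helps to confirm at most two of them, so most of the queries that tell them apart are additional.

\begin{theorem}\label{thm:u-lb}
If no single crossing order is known, then every elicitation algorithm has query complexity at least $(m+\log(m-1)-3)n$, even under random access.
\end{theorem}

\begin{proof}
Draw the votes independently and uniformly from the votes $w_1,\dots,w_{m-1}$ defined before Lemma~\ref{lem:brick}. The profile is single crossing. For $i\in[m-1]$, the set $\Adj(w_i)$ consists exactly of the pairs swapped in rounds $i$ and $i+1$. By Lemma~\ref{lem:brick}, every pair belongs to at most two of these sets.

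A correct deterministic algorithm must ask a voter with vote $w_i$ every pair in $\Adj(w_i)$. Indeed, suppose some pair is not asked, and swap it in the vote of this voter alone. The new vote lies between $w_{i-1}$ and $w_i$, or between $w_i$ and $w_{i+1}$. So the profile remains single crossing for a suitable ordering, and no answer changes.

Fix a voter $t$ and the votes of all other voters, and consider the $m-1$ runs of the algorithm, one for each value of $v_t$. Their paths in the decision tree form a tree with $m-1$ leaves and $m-2$ branching nodes. Every branching node is a query to voter $t$, and the branching nodes on one path ask distinct pairs. Summed over the runs, the number of branching nodes visited is at least $(m-1)\log(m-1)$. The pair asked at a given node belongs to $\Adj(v_t)$ in at most two runs. So the average number of pairs outside $\Adj(v_t)$ that voter $t$ is asked is at least
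\[
\log(m-1)-\frac{2(m-2)}{m-1}\ \ge\ \log(m-1)-2 .
\]
Add the $m-1$ pairs in $\Adj(v_t)$, average over the other votes, and sum over $t$.
\end{proof}

\subsection{Results: Fewer Voters than Candidates}

For $n\le m$, an error of $O(m^2)$ is too coarse, and we need a different algorithm.

\begin{theorem}\label{thm:few-ub}
Let $n\le m$. Suppose no single crossing order is known and the voters arrive sequentially in an arbitrary order. There is a polynomial time elicitation algorithm with query complexity $\frac12mn\log(m/n)+m\log m+O(mn)$.
\end{theorem}

Put $d=\lceil\sqrt{m/n}\rceil$, and divide each vote into blocks of $d$ consecutive ranks. Inserting a candidate $x$ costs about $\log d$ queries if we can name an already inserted candidate in the same block. The natural guesses are the candidates that were close to $x$ in earlier votes. There may be none that was close in all of them, so we require fine agreement in nearby votes and only coarse agreement in distant ones. We first make these notions precise.

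\paragraph*{Windows}
Let $J=\lceil\log n\rceil$. Place the votes on the line so that $v_1$ is at $m^2/2$ and the first vote different from $v_1$ is to its right. The coordinate $\xi_t\in(0,m^2)$ of $v_t$ is then determined by $v_1,\dots,v_t$.

For every level $j\ge0$ we partition the voters into \emph{windows}. For $j\ge J$, all voters form one window. For $j=J-1,\dots,0$, split each window of level $j+1$ into at most two parts according to the value of $\lfloor2^{J-j}\xi_t/m^2\rfloor$. Then cut each part, in order of arrival, into batches of $4^j$ voters, of which the last may be smaller. These batches are the windows of level $j$. They have the following properties.
\begin{itemize}
\item[(W1)] A window of level $j$ has at most $4^j$ voters.
\item[(W2)] Two votes in a window of level $j$ are at distance at most $2^{j-J}m^2\le2^jmd^2$.
\item[(W3)] For $j\le J$, the number $N_j$ of windows of level $j$ is at most $4n/2^j$.
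\end{itemize}
For (W3), note that $N_J=1$ and $N_j\le2N_{j+1}+n/4^j$, so that $2^jN_j\le2^J+2n\le4n$.

Call $\lfloor2^J\xi_t/m^2\rfloor$ the \emph{address} of voter $t$. It has at most $2n$ possible values. Together with $v_1,\dots,v_{t-1}$, it determines which earlier voters share each window with $t$.

\paragraph*{Partitions of the Candidates}
For a voter $s$ and $k\in[m-1]$, the \emph{cut} $(s,k)$ is the set of the top $k$ candidates of $v_s$. A family of cuts \emph{generates} a partition of the candidates, in which two candidates share a cell if they belong to the same cuts of the family.

Let $d_j=64^jd$. Fix a voter $t$, and let $W_j$ be the window of level $j$ that contains $t$. For $j\ge0$ we define two partitions.
\begin{itemize}
\item $B_j$ is generated by the cuts $(s,k)$ with $s<t$ such that $s\in W_i$ and $d_i\mid k$ for some $i\ge j$.
\item $F_j$ is generated by these cuts together with the cuts $(s,k)$ with $s<t$, $s\in W_j$ and $d\mid k$.
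\end{itemize}
Define $B'_j$ and $F'_j$ in the same way with $s\le t$. For a candidate $x$, let $b_j$ be the number of candidates $y\le x$ in the cell of $B_j$ that contains $x$. Define $f_j$, $b'_j$ and $f'_j$ likewise. We write the arguments $(x,t)$ when they are needed. Comparing the generating families shows that
\begin{equation}\label{eq:mono}
1\le f_{j+1}\le f_j\le b_j\le b_{j+1}.
\end{equation}
If two voters $t<t'$ share a window of level $j$, then they share all higher windows, and so
\begin{equation}\label{eq:time}
f_j(x,t')\le f'_j(x,t)\le f_j(x,t).
\end{equation}

The single crossing property limits the number of cells. To prove this, we use Pajor's form of the Sauer--Shelah lemma \cite{Paj85}: a family $\mathcal S$ of subsets of a finite set shatters at least $|\mathcal S|$ sets. Here $\mathcal S$ \emph{shatters} $T$ if every subset of $T$ equals $S\cap T$ for some $S\in\mathcal S$.

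\begin{lemma}\label{lem:cells}
For every voter $t$ and every $j\ge0$:
\begin{itemize}
\item[(a)] $B'_j$ has at most $1+12m/2^j$ cells;
\item[(b)] every cell of $B_j$ contains at most $2^{16j}$ cells of $F_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be a family of cuts and $X$ a set of candidates. Represent each $x\in X$ by the set of cuts in $K$ that contain it. No three cuts are shattered. To see this, order the three cuts by the positions of their votes on the line. Suppose $x$ belongs to the first and third only, and $y$ to the second only. Then the first and third votes prefer $x$ to $y$ and the second prefers $y$ to $x$, which is impossible. By Pajor's lemma, the number of cells into which $K$ divides $X$ is at most
\begin{equation}\label{eq:pajor}
1+|K|+(\text{the number of pairs of cuts shattered by }X).
\end{equation}

(a) For each $i\ge j$, consider the leftmost and rightmost votes $u,w$ of $W_i$, and discard the candidates that occur in more than $4^id^2$ pairs of $\Delta(u,w)$. By (W2), this discards at most $2m/2^i$ candidates for each $i$, and at most $4m/2^j$ in total. Let $X$ be the set of the remaining candidates. Any two votes $v,v'$ of $W_i$ satisfy $\Delta(v,v')\subseteq\Delta(u,w)$. So the ranks of a candidate of $X$ in $v$ and $v'$ differ by at most $4^id^2$.

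Let $K_i$ consist of the cuts $(s,k)$ with $s\in W_i$ and $d_i\mid k$. The family $K=\bigcup_{i\ge j}K_i$ includes all generators of $B'_j$. By (W1), $|K_i|\le4^im/d_i=m/(16^id)$, and hence $|K|\le2m/2^j$.

Suppose $X$ shatters the pair formed by $(s,k)\in K_i$ and $(s',k')\in K_{i'}$, where $j\le i'\le i$. Then some candidate of $X$ belongs to the smaller of the two cuts and not to the other. Its ranks in $v_s$ and $v_{s'}$ differ by more than $|k-k'|$. Both voters belong to $W_i$, so $|k-k'|<4^id^2$. Given $(s,k)$ and $i'$, this leaves at most
\[
4^{i'}\Bigl(\frac{2\cdot4^id^2}{d_{i'}}+1\Bigr)\le3\cdot4^id
\]
choices for $(s',k')$. The number of shattered pairs is therefore at most
\[
\sum_{i\ge j}(i+1)\cdot\frac m{16^id}\cdot3\cdot4^id\ \le\ \sum_{i\ge j}\frac{3m}{2^i}\ =\ \frac{6m}{2^j}.
\]
Apply \eqref{eq:pajor}, and add one cell for each discarded candidate.

(b) For every $s<t$ in $W_j$, a cell of $B_j$ lies within one block of $d_j$ consecutive ranks of $v_s$. At most $64^j-1$ cuts $(s,k)$ with $d\mid k$ split that block. So the number $N$ of generators of $F_j$ that split the cell satisfies $N\le4^j(64^j-1)\le2^{8j}-1$. By \eqref{eq:pajor}, they divide it into at most $1+N+\binom N2\le(N+1)^2\le2^{16j}$ cells.
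\end{proof}

We use this lemma through two quantities. Let $L$ be the least $j\ge0$ with $d_j\ge m$. The partitions $B_L$ and $B'_L$ have a single cell. For $x\ge2$, define
\[
g=\min\{j:b'_j\ge2\}\le L,
\qquad
\sigma=\sum_{j\ge0}\max\Bigl\{0,\ \log\frac{b_j}{2^{17j}f_j}\Bigr\}.
\]
Thus $g$ is the first level at which $x$ shares its cell of $B'_j$ with a smaller candidate. The definition of $\sigma$ ensures that
\begin{equation}\label{eq:sigma}
b_j\le2^{17j+\sigma}f_j\qquad\text{for all }j\ge0.
\end{equation}

\begin{lemma}\label{lem:avg}
For every voter $t$, we have $\sum_{x\ge2}g(x,t)\le24m$ and $\sum_{x\ge2}\sigma(x,t)\le3m$.
\end{lemma}

\begin{proof}
If $g>j$, then $x$ is the smallest candidate in its cell of $B'_j$. By Lemma~\ref{lem:cells}(a), at most $12m/2^j$ candidates $x\ge2$ have this property. Summing over $j\ge0$ gives the first bound.

Fix $j$ and a real number $\lambda\ge0$. In a cell of $B_j$ of size $S$, a candidate with $b_j>2^{17j+\lambda}f_j$ has $f_j<S/2^{17j+\lambda}$. Within one cell of $F_j$, the values of $f_j$ are distinct positive integers. So by Lemma~\ref{lem:cells}(b), the cell of $B_j$ contains at most $S/2^{j+\lambda}$ such candidates, and there are at most $m/2^{j+\lambda}$ of them in total. Integrating over $\lambda$ and summing over $j$ gives $\sum_x\sigma\le2m/\ln2<3m$.
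\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few-ub}]
When voter $t$ arrives, we build one predictor for each possible address and apply Lemma~\ref{lem:pred}. Given an address, the partitions $B_j$ and $F_j$ can be computed in polynomial time from the earlier votes.

The predictor receives a candidate $x\ge2$ and a sorted list of $[x-1]$. For a partition $\Pi$ and an integer $\rho\ge1$, define weights $\mu(\Pi,\rho)$ on the positions $[x]$ as follows. Each $y<x$ in the cell of $x$ gives weight $1/(2\rho+1)$ to every position within distance $\rho$ of its own position in the list, and we take the average over these $y$. If there is no such $y$, all weights are zero. A candidate $y$ that lies with $x$ in a block of $\rho$ consecutive ranks of $v_t$ gives weight at least $1/(3\rho)$ to the true position of $x$.

Let the \emph{active level} $a=a(x,t)$ be the largest $j\le J$ with $f_j\ge2$, or $0$ if there is none. The predictor uses the weights
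\[
\frac12\,\mu(F_a,d)+\sum_{j=0}^{L}2^{-j-2}\,\mu(B_j,d_j).
\]
They sum to at most $1$, and the term $j=L$ makes them all positive. Let $2^{-\ell(x,t)}$ be the weight of the true position of $x$ under the true address. By Lemma~\ref{lem:pred}, the algorithm runs in polynomial time and makes at most
\begin{equation}\label{eq:total}
\sum_t\sum_{x\ge2}\ell(x,t)+n\bigl(2m+\log(2n)\bigr)
\end{equation}
queries.

\emph{The cost of one insertion.} Suppose first that $f'_a\ge2$. The $f'_a-1$ candidates $y<x$ in the cell of $x$ in $F'_a$ lie with $x$ in a block of $d$ ranks of $v_t$. Hence
\[
2^{-\ell}\ \ge\ \frac12\cdot\frac{f'_a-1}{f_a-1}\cdot\frac1{3d}\ \ge\ \frac{f'_a}{12\,d\,f_a}.
\]
Suppose next that $f'_a=1$. By the definition of $g$, some $y<x$ in the cell of $x$ in $B_g$ lies with $x$ in a block of $d_g$ ranks of $v_t$. Hence
\[
2^{-\ell}\ \ge\ 2^{-g-2}\cdot\frac1{b_g}\cdot\frac1{3d_g}\ =\ \frac1{12\,d\,2^{7g}\,b_g}.
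\]
With $h=\max\{g,a\}$, inequalities \eqref{eq:mono} and \eqref{eq:sigma} give $b_g\le b_h\le2^{17h+\sigma}f_h\le2^{17(g+a)+\sigma}f_a$. So in both cases
\begin{equation}\label{eq:one}
\ell\le\log(12d)+24g+\sigma+R,
\qquad\text{where}\quad
R=\log\frac{f_a}{f'_a}+17a\cdot\mathbf 1[f'_a=1].
\end{equation}

\emph{Summing the terms $R$.} Fix $x$, a level $j\le J$, and a window $W$ of level $j$. Let $T$ be the set of voters $t\in W$ with $a(x,t)=j$. Suppose $T$ is nonempty, and let $t_0$ be its first voter. By \eqref{eq:time}, the terms $\log(f_j/f'_j)$ for $t\in T$ sum to at most $\log f_j(x,t_0)$. If $j\ge1$, then every $t\in T$ has $f_j\ge2$, so by \eqref{eq:time} only the last voter of $T$ can have $f'_j=1$. Therefore, for every $j$,
\[
\sum_{t\in T}R(x,t)\le\log f_j(x,t_0)+17j .
\]
For the single window of level $J$ we use $\log f_J\le\log m$. If $j<J$, the choice of the active level gives $f_{j+1}(x,t_0)=1$. Then \eqref{eq:mono} and \eqref{eq:sigma} give
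\[
\log f_j(x,t_0)\le\log b_{j+1}(x,t_0)\le17(j+1)+\sigma(x,t_0).
\]
As $j$ and $W$ vary, the sets $T$ partition the voters. So by (W3),
\[
\sum_tR(x,t)\le\log m+\sum_t\sigma(x,t)+\sum_{j=0}^J34(j+1)N_j=\log m+\sum_t\sigma(x,t)+O(n).
\]

Summing \eqref{eq:one} over $x$ and $t$ and using Lemma~\ref{lem:avg}, we obtain
\[
\sum_t\sum_{x\ge2}\ell(x,t)\le mn\log d+m\log m+O(mn).
\]
Since $n\le m$, we have $d\le2\sqrt{m/n}$, and the last term of \eqref{eq:total} is $O(mn)$. The theorem follows.
\end{proof}

The profiles of Lemma~\ref{lem:grid} show that neither a known order nor random access can save more than $O(mn)$ queries.

\begin{theorem}\label{thm:few-lb}
Let $2\le n\le m$. Every elicitation algorithm has query complexity at least $\frac12mn\log(m/n)+m\log m-O(mn)$, even with a known order and random access.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:grid} with $r=n$. Since $\lfloor\sqrt{m/n}\rfloor\ge\frac12\sqrt{m/n}$, the logarithm of the number of possible profiles is at least $\log m!+\frac12mn\log(m/n)-mn\log12$. Finally, $\log m!\ge m\log m-m\log e$.
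\end{proof}

\section{Conclusions and Future Work}

We have determined the leading term of the query complexity of eliciting a single crossing profile in each setting of \cite{DM16}, for large $m$ and for $n\ge2$ much larger or much smaller than $m$. In each case a deterministic polynomial time algorithm attains it.

Three questions remain. The first is the leading constant when $n$ is proportional to $m$, and with it the constant in the term $\Theta(m^2)$ for sequential access. The second is the exact cost per voter for an unknown order, which we have placed between $m+\log(m-1)-3$ and $m+\log m+7$. The third concerns algorithms that may err with small probability. The proofs of Theorems~\ref{thm:ks-lb} and~\ref{thm:u-lb} use the fact that the output is always correct, and we do not know how much can be saved without this requirement.

\end{document}
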